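# Optimal Zero-Shot RL Features Look at Only $d+1$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-shot reinforcement learning (RL) loss measures a task representation by the expected return it yields on random downstream rewards. Ollivier showed that this loss can be optimized directly. He also found that, in a bandit environment, the best single feature compares just two states. This left open which features are optimal in higher dimension, and whether they remain so narrow.

We solve this problem for the white noise prior, in every dimension. In a bandit environment with uniform data, $d$ features are optimal if and only if they compare $d+1$ states and ignore all the others. For arbitrary data, optimal features vanish outside at most $10d^{3/2}$ states, which are the rarest ones. Mixing in a goal-reaching prior does not prevent the collapse.

The main step is a sharp geometric inequality: among all $d$-dimensional orthogonal projections of a regular simplex, exactly those onto its $d$-faces have the largest mean width.

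## 1 Introduction

A zero-shot RL agent summarizes a reward function by a vector $z\in\mathbb R^d$, then runs a pretrained policy $\pi_z$. In successor features and forward-backward representations [BBQ+18, TRO23], $z$ is obtained by integrating the reward against $d$ features. The central design question is which features to use.

Ollivier [Oll25a] made this a tractable optimization problem by putting a prior on rewards, and showed that VISR [HDB+20] nearly optimizes the objective given by a white noise prior. He determined the optimum for one feature in a bandit environment: it is supported on two states [Oll25a, §4.1]. A companion paper [Oll25b] treats all $d$, to first order in a strong regularization of the policies, and finds eigenfunctions. We know of no previous exact solution for general $d$ without regularization.

The two-state optimum could have been an artifact of dimension one. A segment has only two extreme points, whereas two features can already make every state the target of some policy.

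Here:

- We determine all optimal features in the bandit environment with uniform data, for every $d$ and every number of states. They are supported on $d+1$ states (Theorem 2).

- For an arbitrary data distribution, we bound the support of optimal features in terms of $d$ alone (Theorem 3).

- We obtain a performance ceiling valid in every environment. It is asymptotically attained in fully reachable environments as the discount factor tends to $1$ (Corollary 4).

- We show that the collapse survives mixing with sufficiently sparse reward priors (Corollary 5). Mixing priors is one of the remedies proposed in [Oll25a].

The exact results rest on an inequality for Gaussian maxima (Theorem 1), which concerns the mean width of projections of a simplex. Volumes of such projections were studied by Filliman [Fil90].

Two recently solved problems are close to ours. Mulgund's solution of the simplex mean width conjecture [Mul26] fixes the *number* of vectors and bounds their lengths. In our problem the number of vectors is unrestricted, and the difficulty is to prove that only $d+1$ get used. The propeller theorem [KN09, Ope26, Hei26] does allow any number of vectors, but gives the bound $\sqrt{9d/(8\pi)}$. This is exact for $d=2$, while the true value grows like $\sqrt{2\log d}$.

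Our proof borrows from both. From [Mul26] we take the addition of a common Gaussian variable, and the tilting argument that makes a Gaussian product inequality applicable. Merging cells of an optimal partition is an idea used in [KN09]. The new ingredients are a lower bound on the length of every vector in an optimal configuration, and a weighted recentering that shows short vectors cost more than they contribute.

## 2 Setup and Notation

**Markov decision process.** The state space is $S=\{1,\dots,n\}$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\rho_0$. The data distribution $\rho$ is positive, and $\rho_*:=\min_s\rho(s)$. The normalized discounted occupation measure of a policy $\pi$ is $d_\pi$.

The *bandit environment* is the one in which any state can be reached from any state in one step. Its occupation measures are $(1-\gamma)\rho_0+\gamma\mu$, with $\mu$ an arbitrary distribution on $S$.

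**The zero-shot objective.** Under the *white noise prior*, the rewards $r(s)\sim N(0,1/\rho(s))$ are independent. Let $1\le d<n$ and let $\varphi\colon S\to\mathbb R^d$ be linearly independent features. The task representation is
$$z=C^{-1}\,\mathbb E_{s\sim\rho}[r(s)\varphi(s)],\qquad C=\mathbb E_{s\sim\rho}[\varphi(s)\varphi(s)^\top].$$

Let $J(\varphi)$ be the expected return of $\pi_z$ on $r$, for the best family of policies $(\pi_z)$. Thus $-J$ is the zero-shot RL loss. Since $z\sim N(0,C^{-1})$ and $\mathbb E[r(s)\mid z]=\varphi(s)^\top z$, we have [Oll25a, §3.3]
$$J(\varphi)=\frac1{1-\gamma}\,\mathbb E_z\max_\pi\mathbb E_{s\sim d_\pi}\,\varphi(s)^\top z. \tag{1}$$
This is a continuous function of the span of the features, so we may assume $C=\mathrm{Id}$. In the bandit environment,
$$J(\varphi)=\frac\gamma{1-\gamma}\,\mathbb E_z\max_s\varphi(s)^\top z. \tag{2}$$

**Gaussian notation.** We write $g$ for a standard Gaussian vector in $\mathbb R^d$, and $a_k$ for the expected maximum of $k$ independent standard Gaussian variables. For $T\subset S$, let
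$$H_T:=\Big\{f\in\mathbb R^n:\ f=0\text{ outside }T,\ \ \textstyle\sum_s f(s)=0\Big\}.$$

## 3 The Optimal Features for the White Noise Prior

### 3.1 Faces are the Widest Projections of a Simplex

**Theorem 1 (Maximal width of a frame).** *Let $n\ge d+1$, and let $V$ be an $n\times d$ matrix with rows $v_1,\dots,v_n$ such that $V^\top V\preceq\mathrm{Id}$. Then*
$$\mathbb E\max_i\,\langle v_i,g\rangle\le a_{d+1}.$$
*Equality holds if and only if $VV^\top$ is the orthogonal projector onto $H_T$ for some set $T$ of size $d+1$.*

When $V^\top V=\mathrm{Id}$, the convex hull of the $v_i$ is an orthogonal projection of the standard simplex in $\mathbb R^n$. The left-hand side is its mean width, up to a factor depending on $d$.

All proofs are in Appendix A.

### 3.2 The Exact Optimum in the Bandit Environment

**Theorem 2 (Optimal features compare $d+1$ states).** *Consider the bandit environment with the white noise prior. Assume that $\rho(s)=\rho_*$ for at least $d+1$ states, as happens when $\rho$ is uniform. Then*
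$$\max_\varphi J(\varphi)=\frac\gamma{1-\gamma}\,\frac{a_{d+1}}{\sqrt{\rho_*}}.$$
*Features are optimal if and only if they span $H_T$, for a set $T$ of $d+1$ states with $\rho=\rho_*$ on $T$.*

So the optimal agent selects $d+1$ states in advance, reads the differences between their rewards, and goes to the best of them. For uniform $\rho$, it earns exactly the fraction $a_{d+1}/a_n$ of the expected return of an agent that knows the whole reward.

Without the assumption on $\rho$ we do not have the exact optimum, but the collapse persists.

**Theorem 3 (Collapse for arbitrary data).** *Consider the bandit environment with the white noise prior and any $\rho$. Optimal features are nonzero on at most $10d^{3/2}$ states. Moreover, if $\varphi$ is optimal, $\varphi(s)\ne0$ and $\varphi(s')=0$, then $\rho(s)\le\rho(s')$.*

### 3.3 Other Environments

Call an environment *fully reachable* if there is an integer $L$ with the following property: for every state $s$, some policy is almost surely at $s$ at all times $t\ge L$.

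**Corollary 4 (A ceiling for linear task representations).** *For the white noise prior, in every environment, all features satisfy*
$$(1-\gamma)J(\varphi)\le a_{d+1}/\sqrt{\rho_*}.$$
*If the environment is fully reachable and $\rho$ is as in Theorem 2, then the optimum is at least $2\gamma^L-1$ times this bound. In that case, as $\gamma\to1$, the spans of optimal features approach the set of spaces $H_T$ from Theorem 2.*

### 3.4 Mixing Priors

**Corollary 5 (Sparse priors do not prevent collapse).** *In the setting of Theorem 2, replace the prior with a mixture of white noise, with positive weight, and any integrable prior on rewards having at most $d/2$ nonzero values. Along any sequence of features whose performance tends to the supremum, the spans approach the set of spaces $H_T$ from Theorem 2.*

This covers goal-reaching as soon as $d\ge2$.

## 4 Discussion

### 4.1 Why Do the Features Collapse?

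**Spreading the features dilutes them.** Take $\rho$ uniform and $C=\mathrm{Id}$. If $|\varphi(s)|$ is the same at every state, the expectation in (2) is at most $\sqrt{2d\log n}$. The optimum is $\sqrt n\,a_{d+1}$. Theorem 2 says that spreading is already harmful with one extra state.

**Sparse rewards are cheap to encode.** An arbitrarily small perturbation of the features makes $z$ identify every sparse reward. This is the reason for Corollary 5. It relies on $z$ being known exactly, as the zero-shot loss assumes.

**The prior matters once $d\ge2$.** With one feature, comparing two states is optimal for every Gaussian prior [Oll25a, §4.1]. The analogous statement fails for two features. Take a four-state bandit, with the Dirichlet prior of [Oll25a] for the 4-cycle, and let its parameter $\alpha$ tend to $0$. Performance is proportional to the perimeter of the projected simplex. In a common normalization, observing three states gives a triangle with sides $\sqrt3/2,\sqrt3/2,1$. The first two nonconstant Laplacian eigenfunctions give a square, of larger perimeter $2\sqrt2$.

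### 4.2 Future Directions

We expect that $10d^{3/2}$ can be replaced with $d+1$ in Theorem 3, but have not proved it. It would also be useful to know how noise on $z$ changes Corollary 5, and what the optimal features are for Dirichlet priors.

## 5 Conclusions

For white noise rewards and uniform data, the bandit problem has an exact solution in every dimension: each additional feature buys one additional state. Overspecialization is therefore a property of the global optimum of the zero-shot RL loss. Avoiding it requires changing the objective or constraining the features, and adding goal-reaching tasks to the prior is not enough.

## Appendix A. Proofs

Sections A.1–A.3 establish properties of maximizers and prove Theorem 1 for $d\le3$. Sections A.4–A.7 prove it for $d\ge4$. Section A.8 proves the other results.

The numerical inputs are a few values of the normal distribution function, and the following tabulated constants [Tei56]:

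| $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ | $a_8$ |
|---|---|---|---|---|---|
| 0.846284 | 1.029375 | 1.162964 | 1.267206 | 1.352178 | 1.423600 |

### A.1 Optimality Conditions

For Theorem 3 we need weights $\sigma_i>0$; Theorem 1 is the case $\sigma_i=1$. Let $V$ maximize
$$W(V):=\mathbb E\max_i\sigma_i\langle v_i,g\rangle$$
over the compact set $\{V^\top V\preceq\mathrm{Id}\}$, and let $W^*$ be the maximum.

The *moment matrix* of a measurable partition $(D_1,\dots,D_n)$ of $\mathbb R^d$ has rows $\sigma_i\mathbb E[g\mathbf 1_{D_i}(g)]$. For any feasible $V'$ and any moment matrix $M'$, we have $\langle V',M'\rangle\le W(V')$. Hence the nuclear norm satisfies
$$\|M'\|_*\le W^*. \tag{3}$$

From now on, $D_i$ is the set where $i$ attains the maximum defining $W(V)$, with ties given to the smallest index. Let $M$ be the moment matrix of this partition, with rows $m_i$. Then $\langle V,M\rangle=\|M\|_*=W^*$.

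**Lemma 6 (Stationarity).** *We have $V^\top V=\mathrm{Id}$ and $m_i=\Lambda v_i$, where $\Lambda$ is positive definite and $\operatorname{Tr}\Lambda=W^*$.*

*Proof.* Suppose $Mu=0$ for some unit vector $u$. Then $V^0=V(\mathrm{Id}-uu^\top)$ satisfies $W(V^0)\ge\langle V^0,M\rangle=W^*$. Since $n\ge d+1$, there is a unit vector $f\in\mathbb R^n$ orthogonal to the columns of $V^0$ and to $(1/\sigma_i)_i$.

The matrix $V^0+fu^\top$ is feasible, and $f$ has entries of both signs. So the maximum defining $W(V^0+fu^\top)$ is a convex, non-affine function of $\langle u,g\rangle$ when the rest of $g$ is fixed. Jensen's inequality gives $W(V^0+fu^\top)>W(V^0)$, a contradiction.

Thus $M$ has rank $d$. The equality $\langle V,M\rangle=\|M\|_*$ then forces $V=M\Lambda^{-1}$ with $\Lambda=(M^\top M)^{1/2}$. ∎

Write $\nu_j=|v_j|$. Fix $i$ with $\nu:=\nu_i>0$, and set
$$u=v_i/\nu,\qquad \Pi=\mathrm{Id}-uu^\top,\qquad \lambda_i=u^\top\Lambda u.$$
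Define $y,\xi\in\mathbb R^n$ by
$$y_j=\langle v_j,m_i\rangle/\lambda_i,\qquad \xi_j=\langle\Pi v_j,m_i\rangle/\lambda_i.$$
Since $\langle u,m_i\rangle=\nu\lambda_i$ and $V^\top V=\mathrm{Id}$, we have
$$y_j=\langle v_i,v_j\rangle+\xi_j,\qquad y_i=\nu^2,\qquad |y|^2=\nu^2+|\xi|^2. \tag{4}$$

**Lemma 7 (Merging two cells).** *For every $j\ne i$,*
$$2y_j\le\xi_j^2+\nu^2|\Pi v_j|^2\qquad\text{and}\qquad y_j\le2\nu^2\nu_j^2.$$

*Proof.* Let $M'=M+(e_j-e_i)m_i^\top$, which has row $i$ equal to $0$ and row $j$ equal to $m_j+m_i$. We claim that $\|M'\|_*\le W^*$.

The claim is symmetric in $i,j$, so to prove it we may assume $\sigma_j\ge\sigma_i$. Put $0$ in row $i$ and $m_j+\tau m_i$ in row $j$. The nuclear norm is convex in $\tau$. At $\tau=0$ it is at most $\|M\|_*$. At $\tau=\sigma_j/\sigma_i\ge1$ we get the moment matrix of the partition that gives $D_i$ to $j$, so (3) applies. The claim follows at $\tau=1$.

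Let $Q=\mathrm{Id}-V\Pi V^\top$, the projector onto the orthogonal complement of the range of $V\Pi$. For each unit vector $f$ in the range of $Q$, the matrix $V\Pi+fu^\top$ is feasible. Pairing it with $M'$ and optimizing over $f$ gives
$$W^*\ge\langle V\Pi,M'\rangle+|QM'u|=W^*-\lambda_i+\lambda_i\xi_j+|QM'u|.$$
Here $QM'u=\lambda_i\big(Vu+\nu Q(e_j-e_i)\big)$. Also $QVu=Vu$ and $|Q(e_j-e_i)|^2=2-|\Pi v_j|^2$. With $P=\langle v_i,v_j\rangle$, we obtain
$$\xi_j+\sqrt{1+2P-\nu^2|\Pi v_j|^2}\le1. \tag{5}$$
Moving $\xi_j$ to the right and squaring gives the first inequality.

The radicand in (5) equals $(1+P)^2-\nu^2\nu_j^2$. Moreover $|P|\le1/2$, since $P$ is an off-diagonal entry of an orthogonal projector. So
$$y_j\le1+P-\sqrt{(1+P)^2-\nu^2\nu_j^2}\le\frac{\nu^2\nu_j^2}{1+P}\le2\nu^2\nu_j^2.\qquad∎$$

### A.2 A Maximizer Has No Very Short Vectors

From here to the end of Section A.7, all $\sigma_i$ equal $1$.

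Since $\sum_i m_i=0$, Lemma 6 gives $\sum_i v_i=0$. Deleting the zero rows therefore leaves $W$ unchanged. The resulting matrix is a maximizer for its own number of rows, because appending zero rows never decreases $W$.

So we assume that all rows are nonzero. Then all $m_i$ are nonzero, each $D_i$ has positive measure, and the rows are distinct. They span $\mathbb R^d$ and sum to zero, so $n\ge d+1$.

If $n=d+1$, then $VV^\top$ is the projector onto the vectors with sum zero. In that case $Vg$ is distributed as $d+1$ independent standard Gaussians minus their average, and $W(V)=a_{d+1}$. In particular, we always have
$$W^*\ge a_{d+1}.$$
**To prove Theorem 1, it remains to show that $n=d+1$.**

**Lemma 8 (Minimal length).** *If $d\ge3$, then $\nu_i^2>\dfrac4{(d+1)(d+3)}$ for every $i$.*

*Proof.* We use the notation of (4). We have $\sum_jy_j=0$. For $j\ne i$ we have $y_j<y_i=\nu^2$, because $\langle v_j,g\rangle<\langle v_i,g\rangle$ almost everywhere on $D_i$.

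Let $Y=\sum_{j\ne i}\max(y_j,0)$. The negative entries of $y$ have total absolute value $\nu^2+Y$. Hence
$$\nu^2+|\xi|^2=|y|^2\le R(Y):=\nu^4+\nu^2Y+(\nu^2+Y)^2, \tag{6}$$
and the inequality is strict if $Y>0$.

Set $Y_0=(d-1)\nu^2/2$. Sum Lemma 7 over the $j\neq i$ with $y_j>0$, using $\sum_j|\Pi v_j|^2=d-1$ and $\sum_j\nu_j^2=d$. This gives
$$|\xi|^2\ge2(Y-Y_0),\qquad Y\le2d\nu^2. \tag{7}$$

Suppose that $\nu^2\le4/((d+1)(d+3))$. Then
$$R(Y_0)=\nu^4(d+1)(d+3)/4\le\nu^2.$$
If $Y\le Y_0$, then (6) yields $|y|^2<R(Y_0)\le\nu^2$, which is impossible. So $Y>Y_0$, and (6)–(7) give
$$2(Y-Y_0)\le R(Y)-R(Y_0)=(Y-Y_0)(3\nu^2+Y+Y_0).$$
Therefore
$$2\le3\nu^2+Y+Y_0\le\tfrac52(d+1)\nu^2\le\frac{10}{d+3}<2,$$
a contradiction. ∎

### A.3 Proof of Theorem 1 for $d\le3$

We use $(W^*)^2=(\operatorname{Tr}\Lambda)^2\le d\operatorname{Tr}\Lambda^2=d\sum_i|m_i|^2$.

**Dimension 1.** At most two cells have positive measure, so $n=2$.

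**Dimension 2.** This is the planar propeller bound [KN09]. The cells are sectors with half-angles $\alpha_i>0$ summing to $\pi$, and $|m_i|=\sin\alpha_i/\sqrt{2\pi}$. Suppose $n\ge4$. The identity
$$\sin^2(\alpha+\alpha')-\sin^2\alpha-\sin^2\alpha'=2\sin\alpha\sin\alpha'\cos(\alpha+\alpha')$$
shows that merging the two smallest angles does not decrease $\sum\sin^2\alpha_i$.

Merge until four angles remain. If they are all equal, the sum is $2$. Otherwise one more merge increases it strictly, and for the three angles of a triangle the sum is at most $9/4$. Hence $(W^*)^2<9/(4\pi)=a_3^2$, a contradiction.

**Dimension 3.** Let $p_i$ be the Gaussian measure of the cone $D_i$. Among cones of given measure, a circular cone has the largest first moment. This gives
$$|m_i|^2\le\tfrac8\pi\,p_i^2(1-p_i)^2. \tag{8}$$
Since $p(1-p)^2\le4/27$, we get $\operatorname{Tr}\Lambda^2\le32/(27\pi)<0.378$.

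If $\Lambda$ had an eigenvalue $\lambda\le0.2$, then $\operatorname{Tr}\Lambda^2\ge\lambda^2+(a_4-\lambda)^2/2>0.383$. So all eigenvalues exceed $0.2$, and Lemma 8 gives $|m_i|^2>0.04/6$. By (8), $p_i(1-p_i)>0.051$, hence $p_i>0.052$.

For $0.052\le p\le1$,
$$p^2(1-p)^2-(0.168p-0.0063)=(p-0.3)^2(p^2-1.4p+0.07)\le0.$$
If $n\ge5$, summing over $i$ gives
$$(W^*)^2\le\tfrac{24}\pi(0.168-5\times0.0063)<1.043<a_4^2,$$
a contradiction. ∎

### A.4 Truncated Gaussians

Let $F$ be the standard normal distribution function. For $t\in\mathbb R$, set
$$h=\frac{F'(t)}{F(t)},\qquad x=t+h,\qquad K=xh,\qquad \omega=1-K,\qquad q=\frac{x^2}\omega,$$
and
$$U=-\log F(t)-h^2/2.$$
The numbers $x$ and $\omega$ are the mean and variance of the density proportional to $e^{ty-y^2/2}$ on $y>0$.

We have $dh/dt=-K$ and $dx/dt=\omega$, and $t\mapsto x$ is an increasing bijection onto $(0,\infty)$. **We regard $h,K,\omega,q,U$ as functions of $x$.** Direct differentiation gives
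$$U'=-h,\qquad\frac{d\log h}{d\log x}=-q,\qquad\frac{d\log K}{d\log x}=1-q. \tag{9}$$
Since $U(\infty)=0$, we have $U(x)=\int_x^\infty K(y)\,dy/y>0$.

For a standard Gaussian variable $Z$, completing the square gives
$$\mathbb E\big[e^{h(x)Z}\mathbf 1_{Z\le x}\big]=e^{-U(x)},\qquad\mathbb E\big[Ze^{h(x)Z}\mathbf 1_{Z\le x}\big]=0. \tag{10}$$

**Lemma 9.**

1. *The function $q$ is increasing and larger than $1$. Thus $K$ and $K/\omega$ decrease, $\omega$ increases, and $U(0^+)=\infty$.*
2. *The functions $\log h$, $\log K$ and $\log U$ are concave in $\log x$. In particular $K/U$ increases. Also $K/U\ge x^2$.*
3. *The function $h^2/U$ decreases.*
4. *For all $x>0$, we have $U(5x/3)\le0.22\,h(x)^2$.*

*Proof.* (1) Rescale the density above to have mean $1$. It becomes proportional to $e^{txy-x^2y^2/2}$, and has variance $1/q$. Take two such densities $p_1,p_2$ with $x_1<x_2$. Then $\log(p_2/p_1)$ is a strictly concave quadratic.

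Since the masses and means agree, $p_2-p_1$ has signs $-,+,-$, changing at two points $y_1,y_2$. Hence $\int(y-y_1)(y-y_2)(p_2-p_1)\,dy<0$, so $p_2$ has the smaller variance. The same argument with $p_1(y)=e^{-y}$ gives $q>1$. The rest follows from (9).

(2) For $h$ and $K$, use (9). It follows that
$$\frac{U(x)}{K(x)}=\int_1^\infty\frac{K(xy)}{K(x)}\,\frac{dy}y$$
decreases, and $-K/U$ is the derivative of $\log U$ in $\log x$. Finally, $(\log h)'=-x/\omega\le-x$ gives $U\le h/x$.

(3) We have $h(x)^2/2=\int_x^\infty(K/\omega)\,h$. So $h^2/(2U)$ is the $h$-weighted average of the decreasing function $K/\omega$ over $(x,\infty)$.

(4) By (2), the derivative of $\log\big(U(5x/3)/h(x)^2\big)$ in $\log x$ is at most $x^2(2/\omega-25/9)$. This is negative for $t\ge1.5$, where $\omega>0.77$. So it suffices to treat $t\le1.5$.

For any $t_0$, let $x_0=x(t_0)$ and $k_0=K(x_0)/U(x_0)$. Concavity of $\log U$ in $\log x$ gives
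$$\frac{U(5x/3)}{h(x)^2}\le\frac{U(x_0)}{h(x)^2}\Big(\frac{5x}{3x_0}\Big)^{-k_0}.$$
The right-hand side is convex in $\log x$, so on any interval it is bounded by its values at the endpoints. Four intervals suffice. The last two columns below are rounded up.

| Interval for $t$ | $t_0$ | $x_0$ | $U(x_0)$ | $k_0$ | Left end | Right end |
|---|---|---|---|---|---|---|
| $(-\infty,-0.5]$ | 0 | 0.79788 | 0.37484 | 1.6984 | 0 | 0.176 |
| $[-0.5,\,0.5]$ | 1.25 | 1.45423 | 0.090804 | 3.2707 | 0.192 | 0.218 |
| $[0.5,\,1]$ | 1.8 | 1.88189 | 0.033239 | 4.6366 | 0.217 | 0.219 |
| $[1,\,1.5]$ | 2.25 | 2.28213 | 0.011784 | 6.2231 | 0.210 | 0.201 |

At $t=-0.5,\ 0.5,\ 1,\ 1.5$, the values of $h$ are $1.14108$, $0.50916$, $0.28760$, $0.13879$. The entry $0$ is the limit as $x\to0$, which follows from $h=K/x$ and $k_0<2$. ∎

### A.5 An Upper Bound on Gaussian Maxima

We use the following product inequality, stated and proved as Lemma 4.1 of [Mul26]. As explained there, it is a special case of a theorem of Milman, Nakamura and Tsuji; see also [NT25].

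> Let $(Z_1,\dots,Z_n)$ be a centered, possibly degenerate, Gaussian vector with unit variances. Let $f_i\colon\mathbb R\to[0,\infty)$ be bounded and log-concave, with $\mathbb Ef_i(Z_i)>0$ and $\mathbb E[Z_if_i(Z_i)]=0$. Then $\mathbb E\prod_if_i(Z_i)\ge\prod_i\mathbb Ef_i(Z_i)$.

Fix an integer $N\ge5$. With $x=x(t)$, define
$$A(c)=\int_{\mathbb R}F(t)^N\,U(x/\sqrt c)\,dt,\qquad B=\frac12\int_{\mathbb R}F(t)^N\,h(x)^2\,dt,$$
and
$$\kappa=A(1)+B=-\int_{\mathbb R}F^N\log F\,dt.$$
These integrals are finite, and $A$ is increasing.

**Lemma 10.** *Let $w_1,\dots,w_n\in\mathbb R^d$ and $\tau>0$, and set $c_i=|w_i|^2+\tau$. Then*
$$\mathbb E\max_i\langle w_i,g\rangle\le a_N-N\kappa+\frac B\tau+\sum_iA(c_i).$$

*Proof.* Let $\tilde w_i=(w_i,\sqrt\tau)\in\mathbb R^{d+1}$, and let $\tilde g$ be standard Gaussian in $\mathbb R^{d+1}$. The variable $\max_i\langle\tilde w_i,\tilde g\rangle$ has the expectation we want to bound. Let $G$ be its distribution function.

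We first bound $G(t)$ by the tilting argument of [Mul26, §5], here with unequal variances. For $\zeta\in\mathbb R^{d+1}$, put
$$x_i=\frac{t+\langle\tilde w_i,\zeta\rangle}{\sqrt{c_i}},\qquad I(\zeta)=\tfrac12|\zeta|^2+\sum_iU(x_i).$$
The function $I$ is defined on the nonempty open set where all $x_i>0$. It tends to infinity at the boundary and at infinity, so it has a minimizer. By (9), this minimizer satisfies $\zeta=\sum_ih(x_i)\tilde w_i/\sqrt{c_i}$.

Let $Z_i=\langle\tilde w_i,\tilde g\rangle/\sqrt{c_i}$. Translating $\tilde g$ by $\zeta$, then using (10) and the product inequality, we get
$$G(t)=e^{-|\zeta|^2/2}\;\mathbb E\prod_ie^{h(x_i)Z_i}\mathbf 1_{Z_i\le x_i}\ \ge\ e^{-I(\zeta)}.$$
Comparing the minimizer with the point $(0,h(x)/\sqrt\tau)$, where $x=x(t)$, yields
$$-\log G(t)\le\frac{h(x)^2}{2\tau}+\sum_iU(x/\sqrt{c_i}). \tag{11}$$

Finally, since $1-y\le-\log y$,
$$\mathbb E\max_i\langle w_i,g\rangle-a_N=\int(F^N-G)\,dt\le\int F^N(N\log F-\log G)\,dt.$$
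Inserting (11) gives the result. ∎

### A.6 A Threshold Between Long and Short Vectors

Set $\Psi(c)=A(c)+B-\kappa c$, so that $\Psi(1)=0$.

**Lemma 11.** *For every $N\ge5$ there is $c_0\in(0,1)$ such that*
$$\Psi<0\ \text{ on }[c_0,1),\qquad A(c_0)\le\frac{4\kappa}{N(N+2)}.$$

*Proof.* Let $b=B/A(1)$ and $\psi(c)=A(c)/A(1)$, so that $\kappa=(1+b)A(1)$. We add a subscript $N$ when needed. Integration by parts gives
$$a_N=2N(N-1)B,\qquad A'(1)=\tfrac12\int F^NK\,dt=NB. \tag{12}$$

*Step 1: monotonicity in $N$.* Consider the probability measure proportional to $F^NU\,dt$. It increases stochastically with $N$, because $F$ is increasing. The quantities $b$, $Nb$ and $\psi(c)$ are the averages under this measure of
$$\frac{h^2}{2U},\qquad\frac K{2U},\qquad\frac{U(x/\sqrt c)}{U(x)},$$
respectively. By Lemma 9, as $N$ grows, $b_N$ decreases, $Nb_N$ increases, and $\psi_N(c)$ decreases for each $c<1$.

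*Step 2: numerical values.* Recall that $a_k-a_l=\int(F^l-F^k)\,dt$. Apply the inequalities
$$\frac{16\sinh y-2\sinh2y}{12}\le y\le e^y-1\qquad(y\ge0)$$
with $y=-\log F$. (The first holds because the difference has derivative $\frac23(\cosh y-1)^2$.) This gives
$$\frac{8(a_{N+1}-a_{N-1})-(a_{N+2}-a_{N-2})}{12}\le\kappa_N\le a_N-a_{N-1}.$$
So $0.11639<\kappa_5<0.134$ and $\kappa_6>0.0932$. By (12), $B_5=0.029074\ldots$ and $B_6=0.021120\ldots$. Therefore
$$4B_5<\kappa_5<5B_5,\qquad\kappa_6>4.4B_6.$$
With Step 1, we obtain
$$Nb_N>5/4\quad(N\ge5),\qquad b_N<1/3.4\quad(N\ge6). \tag{13}$$
Also, Lemma 9(4) gives
$$A(0.36)\le0.44B. \tag{14}$$

*Step 3: unimodality.* Call a function unimodal if it is first nondecreasing, then nonincreasing. We claim that for $k>1$ and $f\in\{U,K\}$, the function
$$c\mapsto c^{-k/2}\int F^Nf(x/\sqrt c)\,dt \tag{15}$$
is unimodal.

Put $y=\log x$, so that $F^N\,dt=p(y)\,dy$ with $p=F^Nx/\omega$. From (9),
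$$(\log p)'=1+\frac K\omega\,(N+1-q).$$
By Lemma 9(1), the last term decreases as long as it is positive, and stays nonpositive afterwards. Hence $e^{-ky}p(y)$ is unimodal. It is integrable because $k>1$.

The function $e^{ky}f(e^y)$ is integrable and log-concave. As a function of $\eta=\frac12\log c$, (15) equals
$$\int e^{-ky}p(y)\;e^{k(y-\eta)}f(e^{y-\eta})\,dy.$$
The convolution of a unimodal density with a log-concave density is unimodal [Ibr56]. This proves the claim, which has two consequences.

First take $f=U$ and $1<k<2Nb$. By (12), $c^{-k/2}A(c)$ has positive derivative at $1$, so it is nondecreasing on $(0,1]$. Letting $k\to2Nb$ gives
$$\psi(c)\le c^{Nb}\qquad(0<c\le1). \tag{16}$$

Next take $f=K$ and $k=2$. Then (15) is $2A'(c)$, so $\Psi'$ is unimodal. By (13), $\Psi'(1)=A(1)\big((N-1)b-1\big)>0$. So on $(0,1]$, the function $\Psi$ is first nonincreasing, then strictly increasing. Hence $\Psi(c_0)<0$ implies $\Psi<0$ on all of $[c_0,1)$.

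*Step 4: the case $N=5$.* Take $c_0=0.36$. By (14) and $\kappa>4B$,
$$\Psi(c_0)\le1.44B-0.36\kappa<0,\qquad A(c_0)<0.11\kappa<\tfrac4{35}\kappa.$$

*Step 5: the case $N\ge6$.* Take $c_0=b$, which is less than $0.3$. By (13) and (14), $\psi(0.36)<0.44/3.4<0.36^2$. The function $\psi(c)/c^2$ is unimodal and equals $1$ at $c=1$. So $\psi(c)<c^2$ for all $c\le0.36$. In particular,
$$\Psi(b)=A(1)\big(\psi(b)-b^2\big)<0.$$

It remains to bound $A(b)/\kappa=\psi(b)/(1+b)$. If $b\le2/N$, this is at most $b^2/(1+b)\le4/(N(N+2))$.

If $b>2/N$, use (16) and the fact that $y\mapsto y^y$ decreases on $(0,1/e)$. We get $\psi(b)\le b^{Nb}\le(2/N)^2$. Dividing by $1+b>1+2/N$ gives the same bound. ∎

### A.7 Proof of Theorem 1 for $d\ge4$

Let $V$ be the maximizer from Section A.2. Let $N=d+1$ and take $c_0$ from Lemma 11.

Translating all the $v_i$ by the same vector does not change $W(V)$. We choose the translation $o\in\mathbb R^d$ and the variance $\tau>0$ of Lemma 10 by minimizing the convex function
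$$\sum_i\max(c_i-c_0,0)-\log\tau,\qquad c_i:=|v_i-o|^2+\tau.$$
A minimizer exists, since the sublevel sets are compact. The subgradient condition provides weights $\theta_i\in[0,1]$ such that
$$\sum_i\theta_i=\frac1\tau,\qquad\sum_i\theta_i(v_i-o)=0,$$
with $\theta_i=1$ if $c_i>c_0$, and $\theta_i=0$ if $c_i<c_0$.

Let $\tilde w_i=(v_i-o,\sqrt\tau)$, so that $|\tilde w_i|^2=c_i$. Then
$$\sum_i\theta_i\tilde w_i\tilde w_i^\top=\begin{pmatrix}\sum_i\theta_iv_iv_i^\top-oo^\top/\tau&0\\0&1\end{pmatrix}\preceq\mathrm{Id}.$$
So $\theta_ic_i\le1$, which implies $c_i\le1$ for every $i$. Taking traces and using $\sum_i\nu_i^2=d$ gives
$$\sum_i\theta_ic_i+\sum_i(1-\theta_i)\nu_i^2\le N. \tag{17}$$

Apply Lemma 10 to $w_i=v_i-o$. Using $1/\tau=\sum_i\theta_i$ and (17), we find
$$0\le W^*-a_N\le\sum_i\theta_i\,\Psi(c_i)+\sum_i(1-\theta_i)\big(A(c_i)-\kappa\nu_i^2\big). \tag{18}$$

If $\theta_i>0$, then $c_i\in[c_0,1]$. So $\Psi(c_i)\le0$, with equality only when $c_i=1$.

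If $\theta_i<1$, then $c_i\le c_0$. So Lemmas 11 and 8 give
$$A(c_i)\le\frac{4\kappa}{(d+1)(d+3)}<\kappa\nu_i^2.$$

Thus every term on the right of (18) is nonpositive, and all must vanish. This forces $\theta_i=1$ and $c_i=1$ for every $i$. Then (17) reads $n\le N$, so $n=d+1$. ∎

### A.8 Proofs of the Results on Features

**Proof of Theorem 2.** Assume $C=\mathrm{Id}$, and let $V$ have rows $\sqrt{\rho_*}\,\varphi(s)$. Then $V^\top V\preceq C=\mathrm{Id}$, and the upper bound follows from (2) and Theorem 1.

In case of equality, the features span some $H_T$ and $V^\top V=\mathrm{Id}=C$. The latter forces $\varphi(s)=0$ whenever $\rho(s)>\rho_*$. Conversely, if the features span $H_T$ and $\rho=\rho_*$ on $T$, then $VV^\top$ is the projector onto $H_T$, and equality holds. ∎

**Proof of Theorem 3.** Set $\sigma_s=\rho(s)^{-1/2}$ and $v_s=\sqrt{\rho(s)}\,\varphi(s)$. By (2) and Lemma 6, optimal features with $C=\mathrm{Id}$ correspond exactly to the maximizers of Section A.1.

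Suppose $v_i\ne0$, $v_j=0$ and $\sigma_j>\sigma_i$. Exchange the rows $i,j$ of $V$, and also the cells $D_i,D_j$. This increases $\langle V,M\rangle$ by $(\sigma_j/\sigma_i-1)\,v_i^\top\Lambda v_i>0$, contradicting (3). This proves the second assertion.

For each nonzero row, let $u_i=\Lambda^{1/2}v_i/(\nu_i\sqrt{\lambda_i})$, a unit vector. Lemma 7, applied to $(i,j)$ and to $(j,i)$, gives $v_i^\top\Lambda v_j\le2\min(\lambda_i,\lambda_j)\nu_i^2\nu_j^2$. Hence
$$\langle u_i,u_j\rangle\le2\nu_i\nu_j\qquad(i\ne j).$$

Let $\varepsilon=1/(2\sqrt d)$. Since $\sum_i\nu_i^2=d$, at most $4d^{3/2}$ rows have $2\nu_i^2>\varepsilon$. Let $k$ be the number of other nonzero rows. Their vectors $u_i$ have pairwise inner products at most $\varepsilon$.

We bound $k$ by the usual polynomial method for spherical codes, with
$$p(y)=(y-\varepsilon)(y+4\varepsilon)^2=y^3+7\varepsilon y^2+8\varepsilon^2y-16\varepsilon^3.$$
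Sum over all ordered pairs of these $k$ vectors. The sums of $\langle u_i,u_j\rangle$ and of $\langle u_i,u_j\rangle^3$ are nonnegative, and the sum of $\langle u_i,u_j\rangle^2$ is at least $k^2/d=4\varepsilon^2k^2$. Since $p\le0$ on $[-1,\varepsilon]$,
$$12\varepsilon^3k^2\le\sum_{i,j}p(\langle u_i,u_j\rangle)\le k\,p(1)\le9k.$$
So $k\le6d^{3/2}$, and at most $10d^{3/2}$ rows are nonzero. ∎

**Proof of Corollary 4.** Let $w(\varphi)=\mathbb E_z\max_s\varphi(s)^\top z$. By (1) and Theorem 1,
$$(1-\gamma)J(\varphi)\le w(\varphi)\le a_{d+1}/\sqrt{\rho_*}.$$
In a fully reachable environment, for every function $f$ some policy satisfies $\mathbb E_{d_\pi}f\ge\gamma^L\max f+(1-\gamma^L)\min f$. Since $z$ is symmetric, this gives $(1-\gamma)J(\varphi)\ge(2\gamma^L-1)\,w(\varphi)$. The features of Theorem 2 then give the lower bound.

Consequently, optimal features satisfy $w(\varphi)\ge(2\gamma^L-1)\max w$. The convergence follows from Theorem 2, the continuity of $w$, and the compactness of the set of $d$-dimensional subspaces. ∎

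**Proof of Corollary 5.** Let $\eta>0$ be the weight of white noise. Let $J_0$ be the expected optimal return under the sparse prior when the reward is fully known. The performance of $\varphi$ under the mixture is at most $\eta J(\varphi)+(1-\eta)J_0$.

This bound is attained whenever every $d$ of the vectors $\varphi(s)$ are linearly independent. Indeed, $z$ then determines any reward with at most $d/2$ nonzero values. The values of $z$ produced by such rewards lie in a finite union of proper subspaces, which has probability zero under white noise. So the policies can be optimized separately for the two priors.

Such features are dense, and $J$ is continuous. So the supremum for the mixture is $\eta\max J+(1-\eta)J_0$. Any maximizing sequence therefore satisfies $J(\varphi)\to\max J$, and we conclude by Theorem 2 and compactness. ∎
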